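\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\hat}{\widehat}

\title{\bf What Groups Add to Sparsity:\\ Minimax Limits for Individual Weak Factors\\
in High-Dimensional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse loadings give latent factors a meaning by singling out one rotation. Wang and Liu (2025)
added known groups of series to this framework, but their convergence rate is the same with and
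without the groups. We determine what groups contribute to the estimation of the individual
factors. We assume a fixed number of factors with nonsingular lag-one autocovariance, groups of
equal size $d$, a sparse rotation that is identified with a margin, and sub-Gaussian noise that is
independent over time and of the factors. Let $p$ be the number of series, $n$ their length, $m$ a
bound on the number of series in active groups, $s$ the signal-to-noise ratio of one series, and
$\lambda$ the strength of cross-sectional dependence. If each group loads on at most $q$ factors, a
debiased rotation estimates every factor with squared error of order
\[
\frac{\lambda n}{ms}+\frac{\lambda p}{m^2s^2}\Big\{n+(d_\lambda s^2)^{-q}\Big\},
\qquad d_\lambda=\max(1,d/\lambda).
\]
This rate is minimax when $m=p$ or $d_\lambda s^2\le1$. In the same range, for groups no smaller
than the number of factors, we find the minimax rate under simultaneous individual and group
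sparsity. The combination can improve on both of its parts only if each series loads on at most one
factor. Finally, for $m=p$, we give a necessary and sufficient condition for consistent estimation
of the factors defined by the group-sparsest rotation. Here each factor may have its own grouping,
provided that every grouping has sufficiently many groups.
\end{abstract}

\section{Introduction}

Large panels of time series in economics, finance and the sciences are commonly summarized by a few
latent factors (Bai and Ng, 2002; Lam et al., 2011). Without further restrictions, the data
determine only the space that the factors span. A statement about one particular factor requires a
choice of rotation, and since Thurstone (1935) the usual choice has been the rotation with many zero
loadings. Liu and Wang (2025) formalized this for time series by targeting the sparsest basis of the
loading space, which need not be orthogonal.

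Series often come in known groups, such as industries or regions, and a factor may be absent from a
whole group. Wang and Liu (2025) therefore penalize both single loadings and groups of loadings, and
they allow a different grouping for each factor. Their rate does not involve the groups, and the
advantage in their simulations fades as the sample grows. Two questions remain. Can groups make it
possible to recover a factor that cannot be recovered without them? And do two levels of sparsity
achieve more than the better single level? We show that the answers are found among weak factors,
for which the factor space can be estimated although single loadings cannot.

Rotation by a sparsity penalty is studied by Freyaldenhoven (2020) and Cui et al.\ (2026). Like the
two papers above, they work with loadings that are consistently estimated up to rotation. The
varimax theory of Rohe and Zeng (2023) and Bing et al.\ (2025) rests on distributional assumptions
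on the loadings, whereas our loadings are fixed and their zero patterns may overlap. Jung et al.\
(2016) give lower bounds for the related problem of dictionary learning, with a known coefficient
distribution and no groups. Cai and Zhang (2018) give the optimal rate for a singular subspace under
independent noise, which leaves the rotation aside.

We make three contributions, under the conditions of Section~\ref{sec:theory}. These include a fixed
number $r$ of factors, serially independent noise and an identification margin. Our lower bounds
require that the number of active groups be unrestricted, or that each group carry a weak signal.
(1) We find the minimax rate for the individual factors when each group loads on at most $q<r$
factors. It depends polynomially on the group size. With weakly dependent noise and $J$ groups that
may all be active, an estimable factor space guarantees estimable factors exactly when $J$ is at most
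of order $n^{1+1/q}$. (2) For groups of at least $r$ series, we find the rate under both levels of
sparsity. It is the better of the two single-level rates, unless each series loads on at most one
factor. In that case it can be polynomially better than both. (3) For the group-sparsest rotation
with factor-specific groupings, each having sufficiently many groups that may all be active, we
characterize when consistent estimation is possible. Only the smallest group size matters.

Several ingredients are borrowed. That the first identifying moment governs the risk at high noise
is a known principle (Bandeira et al., 2020; Wu and Yang, 2020; Balanov et al., 2026), and grouped
observations are known to help in mixture models (Vandermeulen and Scott, 2019). Product criteria go
back to Thurstone (1935); see Browne (2001) and Vidal et al.\ (2005). Joint diagonalization across
blocks is used by Pham and Cardoso (2001), and diagonal deletion by Cai et al.\ (2021). Polynomial
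approximation paired with moment matching comes from Lepski et al.\ (1999), and block-correlated
noise is used for lower bounds by Wang et al.\ (2024). The work here is to determine which moments of
the groups identify the rotation, and to estimate them optimally when both the factors and the noise
covariances are unknown.

Section~\ref{sec:model} describes the model and Section~\ref{sec:est} the estimator.
Section~\ref{sec:theory} states the results, Section~\ref{sec:ex} gives two analytical examples, and
Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Model}\label{sec:model}

We begin with notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $\smin$ is the
smallest singular value. For an index set $G$, let $\ip uv_G=\sum_{i\in G}u_iv_i$, and let $u_G$ be
the corresponding subvector. The columns of an $r\times r$ matrix $V$ are $v_1,\dots,v_r$, and
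$e_1,\dots,e_r$ is the standard basis. A \emph{monomial} matrix is a permutation matrix times an
invertible diagonal matrix. Define
\[
\Delta(V)=\max_k\ (\text{second largest absolute entry of }v_k).
\]
An invertible $V$ is monomial exactly when $\Delta(V)=0$. Positive constants $c,C$ may change from
line to line, and $a\asymp b$ means $cb\le a\le Cb$.

We observe the $p$-dimensional series
\begin{equation}\label{eq:model}
x_t=Af_t+\ve_t,\qquad A=\alpha B,\qquad t=1,\dots,n,
\end{equation}
with $r\ge2$ factors and $0<\alpha\le1$. The rows $b_i^\top$ of $B$ are bounded, so that
\[
s=n\alpha^2
\]
is the signal-to-noise ratio of one series over the whole sample. The factor strength index $\delta$
of Wang and Liu (2025) corresponds to $\alpha^2=m^{-\delta}$, where $m\le p$ is the order of the
number of nonzero loadings.

Let $F$ be the $n\times r$ matrix with rows $f_t^\top$ and columns $f^{(1)},\dots,f^{(r)}$. Our
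target is the set of individual factors, up to order and scale, and the loss is
\[
\cL(\hat F,F)=\min_{\text{permutations }\sigma}\ \max_k\
\sin\angle\big(\hat f^{(\sigma(k))},f^{(k)}\big).
\]
For the factor space we use the distance $\{1-\mathrm{tr}(PP')/r\}^{1/2}$, where $P,P'$ are the
orthogonal projections on the two spaces. Both satisfy the triangle inequality.

A \emph{grouping} $\cG$ is a known partition of the series into $J=p/d$ groups of size $d$. The
grouping into singletons is denoted by $\cG_0$. For $G\in\cG$ put
\[
W_G=\frac1d\sum_{i\in G}b_ib_i^\top ,
\]
and call $G$ \emph{active} if $W_G\neq0$. Column $k$ of the rotated matrix $BV$ vanishes on $G$
exactly when $v_k^\top W_Gv_k=0$. We measure the sparsity of $BV$ in two ways. The first is
\begin{equation}\label{eq:psi}
\Psi_{\cG,q}(V)=\frac dm\sum_{G\in\cG}\ \sum_{S\subset\{1,\dots,r\},\,|S|=q+1}\ \prod_{k\in S}
v_k^\top W_Gv_k ,\qquad 1\le q<r .
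\end{equation}
It vanishes exactly when each group loads on at most $q$ rotated factors. For $\cG_0$ and $q=r-1$ it
is Thurstone's criterion. The second allows factor $k$ its own grouping $\cG_k$, with group size
$d_k$, and counts the groups that exceed a threshold $\eta\ge0$:
\begin{equation}\label{eq:count}
N_\eta(V)=\sum_{k=1}^r\frac{d_k}p\,\#\{G\in\cG_k:\ v_k^\top W_Gv_k>\eta^2\}.
\end{equation}
The group penalty of Wang and Liu (2025) is a surrogate for $N_0$.

\section{Estimation}\label{sec:est}

\subsection{The standard estimation method}

Lam et al.\ (2011) estimate the loading space from lagged autocovariances, to which white noise does
not contribute. Sparse methods then look for a nearby basis with many zeros. Even with observed
factors, however, a regression estimate of an entry of $B$ has an error of order $s^{-1/2}$. When $s$
is small, the zeros cannot be seen in any rotation. We keep the lagged autocovariances, but we use
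them to estimate the rotation criterion itself.

\subsection{Estimation with sparse group structure}

\subsubsection{The optimization problem}

Define the group moments of order $\kappa\ge1$ as the multilinear forms
\[
T_\kappa(u_1,\dots,u_{2\kappa})=\frac dm\sum_{G\in\cG}\prod_{a=1}^{\kappa}u_{2a-1}^\top W_Gu_{2a}.
\]
The matrix of $T_1$ is $\Omega=B^\top B/m$. We use three criteria, each an affine function of
finitely many group moments. The first is $\Psi_{\cG,q}$, which involves $T_{q+1}$. The other two are
\begin{equation}\label{eq:other}
\Psi^{\circ}(V)=\frac dm\sum_{G\in\cG}\sum_{k\ne l}(v_k^\top W_Gv_l)^2,\qquad
\Psi^{Q}(V)=\sum_{k=1}^r\frac{d_k}p\sum_{G\in\cG_k}Q(v_k^\top W_Gv_k).
\end{equation}
The criterion $\Psi^\circ$ involves $T_2$ and is intended for series that load on a single factor.
In $\Psi^Q$, the polynomial $Q$ approximates the capped penalty $\min(x/\eta^2,1)$.

\subsubsection{The algorithm}

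Let $\kappa$ be the highest order in the chosen criterion $\Psi$, and let $K$ be the constant of
Section~\ref{sec:theory}. Put $\ell=\lfloor n/(4\kappa+2)\rfloor$. Let $\cT_0,\dots,\cT_{2\kappa}$ be
consecutive time blocks of length $2\ell$, starting at $t=1$, and let $I_j$ be the odd times in
$\cT_j$.

\begin{enumerate}
\item Let $X_0$ have columns $x_t$, $t\in\cT_0$. Set the diagonal of $X_0^\top X_0$ to zero, and
collect orthonormal eigenvectors for its $r$ largest eigenvalues in $\hat\Phi$. Put $Z=X_0\hat\Phi$
and $z_t=Z^\top x_t$ for $t\notin\cT_0$.
\item Repeat Step 1 on $\cT_1$ to obtain $z_t'$ for $t\notin\cT_1$. For $t\in\cT_0$ put
\[
z_t=\Big(\sum_{u\in\cT_2}z_uz_u'^\top\Big)\Big(\sum_{u\in\cT_2}z_u'z_u'^\top\Big)^{-1}z_t' .
\]
\item For $j=1,\dots,2\kappa$, compute the loading estimates
\[
Y_j=\Big(\sum_{t\in I_j}x_{t+1}z_t^\top\Big)\Big(\sum_{t\in I_j}z_{t+1}z_t^\top\Big)^{-1}.
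\]
\item Estimate $T_\kappa$, and likewise the lower orders, by
\[
\hat T_\kappa(u_1,\dots,u_{2\kappa})=\frac dm\sum_{G\in\cG}\prod_{a=1}^\kappa
\frac1d\ip{Y_{2a-1}u_{2a-1}}{Y_{2a}u_{2a}}_G .
\]
Substitute these in $\Psi$ to obtain $\hat\Psi$. Let $\hat\Omega$ be the symmetrized matrix of
$\hat T_1$.
\item Let $\hat U$ minimize $\hat\Psi(U)$ over the matrices $U$ for which $U^\top\hat\Omega U$ has
unit diagonal and eigenvalues at least $1/(4K^4)$. Return $\hat f_t=\hat U^{-1}z_t$.
\end{enumerate}

If a step is undefined, the output is arbitrary.

\begin{remark}
Each product in Step 4 uses every time block at most once. This removes the bias caused by the noise
without estimating its covariance or its higher moments. The algorithm does not use $\alpha$ or the
noise parameters, and for $\Psi_{\cG,q}$ and $\Psi^\circ$ the value of $m$ only rescales the output.
Step 5 is a polynomial problem in $r^2$ variables, whatever the values of $n$ and $p$.
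\end{remark}

\section{Theoretical properties}\label{sec:theory}

The number $r$ is fixed and known. Fix a constant $K$, large enough in terms of $r$, and then a
constant $c_0>0$, small enough in terms of $r$ and $K$.

\begin{enumerate}
\item[\bf(C1)] The path $F$ is fixed and $n^{-1}\sum_t\|f_t\|^4\le K^4$. For a given
$M\in[10r,\sqrt n]$, every set $I$ of at least $n/M$ consecutive odd times below $n$ satisfies
$\smin(|I|^{-1}\sum_{t\in I}f_{t+1}f_t^\top)\ge1/K$.
\item[\bf(C2)] The $\ve_t$ are independent, and $\E\exp(u^\top\ve_t)\le\exp(u^\top\Sigma_tu/2)$ for
all $u$. The unknown matrices $\Sigma_t$ have diagonal entries at most $1$, and
$\|\Sigma_t\|\le\lambda$ for an integer $\lambda\in[1,p]$.
\item[\bf(C3)] $\max_i\|b_i\|\le K$ and $\Omega\succeq K^{-2}I$. At most $m/d$ groups are active.
\end{enumerate}

Random factors that are independent of the noise are covered by conditioning. For fixed $M$, (C1)
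holds with probability tending to one for a stationary ergodic process with finite fourth moments and
nonsingular lag-one autocovariance, if $K$ is large. Condition (C2) allows time-varying covariances.
It ranges from weak cross-sectional dependence ($\lambda\asymp1$) to unrestricted dependence
($\lambda=p$). When $m=p$, the last part of (C3) is no restriction.

Let $\cV=\{V:\max_k\|v_k\|\le2K,\ \smin(V)\ge1/(3K^3)\}$ be the set of well-conditioned oblique
rotations. We consider two identification conditions.

\begin{enumerate}
\item[\bf(C4)] \emph{For a pair $(\cG,q)$:} each group of $\cG$ loads on at most $q$ factors, and
$\Psi_{\cG,q}(V)\ge c_0\Delta(V)^2$ for all $V\in\cV$.
\item[\bf(C5)] \emph{For groupings $\cG_1,\dots,\cG_r$:} $N_{c_0\Delta(V)}(V)\ge N_0(I)+c_0$ for all
$V\in\cV$ with $\Delta(V)>0$.
\end{enumerate}

Each says that $B$ is the unique sparse rotation, with a margin. By Lemma~\ref{lem:geom}(b), the
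inequality in (C4) holds if, for every set of $q$ factors, a fixed fraction of the active groups has
well-conditioned loadings on that set. Condition (C5) allows some groups to load on all factors.

Put $d_\lambda=\max(1,d/\lambda)$, and for integers $q\ge0$ define
\begin{equation}\label{eq:rate}
\rho_q^2(d)=\frac{\lambda n}{ms}+\frac{\lambda p}{m^2s^2}\Big\{n+(d_\lambda s^2)^{-q}\Big\}.
\end{equation}
The quantity $\rho_0$ does not depend on $d$. We say that a rate $\rho$ is \emph{attained} on a class
of models if, for every $\beta>0$, some estimator satisfies $\sup P(\cL>C\rho)\le\beta$ for all
$n\ge n_0$. We say that $\rho$ is \emph{minimax} if, in addition,
\[
\inf_{\hat F}\ \sup\ P\{\cL(\hat F,F)\ge c\min(1,\rho)\}\ge1/4 .
\]
The suprema are over the class. The constants $c,C,n_0$ depend only on $r,K,c_0,\beta$.

\begin{theorem}\label{thm:one}
Let $1\le q<r$, and consider the class given by (C1)--(C3) and (C4) for $(\cG,q)$. The algorithm with
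criterion $\Psi_{\cG,q}$ attains the rate $\rho_q(d)$. This rate is minimax if the class is nonempty
and
\begin{equation}\label{eq:range}
m=p\qquad\text{or}\qquad d_\lambda s^2\le1 .
\end{equation}
Both statements hold for the factor space with $\rho_0$ in place of $\rho_q(d)$.
\end{theorem}

Thus the rotation is harder to find than the factor space exactly when $d_\lambda s^2$ is of smaller
order than $n^{-1/q}$. Groups divide its contribution to the squared error by $d_\lambda^{\,q}$.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:one}, let $m=p$, $\lambda=1$ and $n\to\infty$, with nonempty classes. If
$J=O(n^{1+1/q})$, the individual factors can be estimated uniformly consistently whenever the factor
space can. If $J/n^{1+1/q}\to\infty$, there are factor strengths for which the space can be estimated
uniformly consistently and the individual factors cannot.
\end{corollary}

The next result concerns the two levels of sparsity together.

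\begin{theorem}\label{thm:two}
Let $1\le q_1<q_2<r\le d$. Consider the class given by (C1)--(C3), with (C4) for both $(\cG_0,q_1)$
and $(\cG,q_2)$. The rate
\[
\rho=\begin{cases}
\min\{\rho_{q_1}(1),\ \rho_{q_2}(d)\}, & q_1\ge2,\\[2pt]
\rho_1(d), & q_1=1,
\end{cases}
\]
is attained, by the better of $\Psi_{\cG_0,q_1}$ and $\Psi_{\cG,q_2}$ in the first case and by
$\Psi^\circ$ in the second. It is minimax if the class is nonempty and \eqref{eq:range} holds.
\end{theorem}

For $q_1\ge2$, no combination of individual and group information improves the worst-case rate
beyond the better of the two. For $q_1=1$, the rate takes its exponent from the individual level and
its size from the group level. The reason is that every $W_G$ is then diagonal, so that individual
sparsity shows in the second moments of each group.

The last result concerns the group-sparsest rotation. The groupings may be equal, nested or crossed.

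\begin{theorem}\label{thm:three}
Consider a sequence of classes given by (C1)--(C3) and (C5), with $m=p$ and $n,M\to\infty$. Suppose
that each $\cG_k$ has at least $J_0=J_0(r,K)$ groups, and let $d=\min_kd_k$. An estimator with
$\cL\to0$ in probability, uniformly over the class, exists if and only if
\[
\rho_q(d)\to0\qquad\text{for every fixed } q\ge0 .
\]
The condition remains necessary if (C5) is also imposed for the singleton groupings and all nonzero
entries of $B$ are at least $1/4$ in absolute value.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:one} allows consistent estimation while $ds^2\to0$ polynomially fast. With
independent standard normal noise and random signs on the rows of $B$, the data of any one group are
then asymptotically indistinguishable from pure noise, even if $F$ is known; see \eqref{eq:cosh}. The
factors defined by the zeros are recovered although no zero can be located. Under (C5) alone, a decay
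of $ds^2$ that is polynomial in $p$ rules out uniform consistency. Thurstone's requirement that
\emph{every} variable have a zero loading, applied to groups, is what makes the difference.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

Let $m=p$, $\lambda=1$, $n\asymp p^{\nu}$, $d\asymp p^\gamma$ and $\alpha^2=p^{-\delta}$, with
$0<\nu<1$ and $0\le\gamma<1$. The factor space can be estimated consistently if and only if
$\delta<(1+\nu)/2$. For the individual factors, Theorems~\ref{thm:one} and~\ref{thm:three} add the
conditions
\[
\delta<\nu+\frac{1+q\gamma}{2q+2}\qquad\text{and}\qquad\delta\le\nu+\frac\gamma2 ,
\]
respectively. For $r=4$, $\nu=0.2$ and $\gamma=0.5$, the exact ranges are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Target & Prior knowledge & Range\\
\hline
Factors & sparsest rotation, no groups & $\delta\le0.2$\\
Factors & group-sparsest rotation & $\delta\le0.45$\\
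Factors & at most 2 factors per series & $\delta<11/30$\\
Factors & at most 1 factor per series & $\delta<0.45$\\
Factors & at most 3 factors per group & $\delta<0.5125$\\
Factors & at most 2 per series and 3 per group & $\delta<0.5125$\\
Factors & at most 1 per series and 3 per group & $\delta<0.575$\\
Factor space & any of the above & $\delta<0.6$\\
\hline
\end{tabular}
\end{center}
The theorem of Wang and Liu (2025), which concerns loadings and allows strongly dependent noise,
requires $\delta<0.1$ here. None of the differences in the table appears in that range.

\subsection{Example 2}

If $\lambda\ge d$, the noise may be perfectly correlated within each group, and
$\rho_q(d)=\rho_q(1)$. A group then carries no more information about the rotation than its series do
without the grouping. For $\lambda<d$, it acts as a group of $d/\lambda$ independent series. Hence a
grouping improves the worst-case rate only to the extent that its groups are larger than $\lambda$.

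\section{Conclusion}\label{sec:con}

Known groups can decide whether weak factors are individually recoverable. Under our conditions their
value is determined by the effective size $d_\lambda$ and by the number of factors on which a group
loads. We have not determined the optimal rate when $m=o(p)$ and $d_\lambda s^2>1$, where active
groups may be found by screening. Unequal group sizes, growing $r$ and serially dependent noise are
also not covered. The estimator was designed to attain rates, and we have not examined it
numerically.

\appendix
\section{Proofs of Theorems 1--3}

The lemmas are proved in Appendix~\ref{app:lem}.

\subsection{Upper bounds}

Since $\cL\le1$, we may assume that the rate $\rho$ to be attained is below a small constant. We work
on the events of Lemmas~\ref{lem:proxy} and~\ref{lem:mom}. Lemma~\ref{lem:proxy} gives
$z_t=D(f_t+\eta_t)$ with $n^{-1}\sum_t\|\eta_t\|^2\le C\rho_0^2$, and $\smin(F)\ge c\sqrt n$. This
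proves the upper bound for the factor space.

Put $H=\alpha D^{-1}$ and change variables to $V=HU$. By Lemma~\ref{lem:mom},
$\hat\Psi(U)=\Psi^*(V)$ and $U^\top\hat\Omega U=V^\top\Omega^*V$. Here $\|\Omega^*-\Omega\|\le C\rho$,
and the polynomial $\Psi^*-\Psi$ has coefficients bounded by $C\rho$. The eigenvalues of $\Omega^*$
therefore lie in $[1/(2K^2),2K^2]$. It follows that the feasible set is a compact subset of $\cV$. It
contains every monomial matrix whose columns have unit $\Omega^*$-norm.

Let $\hat V=H\hat U$. By Lemma~\ref{lem:geom}(a), one of these monomial matrices $P$ satisfies
$\|\hat V-P\|\le C\Delta(\hat V)$. Since $\hat f_t=\alpha\hat V^{-1}(f_t+\eta_t)$ and the loss is
unchanged by applying $P$,
\begin{equation}\label{eq:loss}
\cL(\hat F,F)\le C_1\Delta(\hat V)+C\rho_0 ,
\end{equation}
where $C_1$ depends only on $r$ and $K$.

\emph{Theorems~\ref{thm:one} and~\ref{thm:two}.} The criterion satisfies $\Psi(P)=0$ and
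$\Psi\ge c\Delta^2$ on $\cV$. This is (C4), or Lemma~\ref{lem:geom}(c) for $\Psi^\circ$. As
$\Psi^*(\hat V)\le\Psi^*(P)$,
\[
c\Delta(\hat V)^2\le\Psi(\hat V)\le(\Psi-\Psi^*)(\hat V)-(\Psi-\Psi^*)(P)
\le C\rho\|\hat V-P\|\le C\rho\,\Delta(\hat V).
\]
Now \eqref{eq:loss} gives $\cL\le C\rho$.

\emph{Theorem~\ref{thm:three}.} Fix $\epsilon>0$ and put $\eta=c_0\epsilon$. Choose a polynomial $Q$
within $c_0/(8r)$ of $\min(x/\eta^2,1)$ on $[0,4K^4]$. At a feasible diagonal matrix,
$\Psi^Q\le N_0(I)+c_0/8$. If $V\in\cV$ and $\Delta(V)\ge\epsilon$, then (C5) gives
\[
\Psi^Q(V)\ge N_\eta(V)-c_0/8\ge N_0(I)+7c_0/8 .
\]
Apply Lemma~\ref{lem:mom} to each $\cG_k$, noting that $\rho_q(d_k)\le\rho_q(d)\to0$. It shows that
$\sup_{\cV}|\Psi^*-\Psi^Q|\to0$ in probability, uniformly over the class. Hence
$\sup P\{\cL>(C_1+1)\epsilon\}\to0$. Letting $\epsilon$ decrease slowly enough gives a uniformly
consistent estimator. \qed

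\subsection{Lower bounds in Theorems 1 and 2}

Put $\pi=m/p$ and $J_\lambda=p/\max(d,\lambda)$, so that $J_\lambda d_\lambda=p/\lambda$. If $m=p$
and $d_\lambda s^2>1$, all the stated rates are of order $\rho_0$, and Lemma~\ref{lem:space} gives
the result. So assume $d_\lambda s^2\le1$. Let $n_1\le n_0$ be a large constant. If
$\pi J_\lambda<n_1$, then $\lambda n/(ms^2)=n/(\pi J_\lambda d_\lambda s^2)\ge1$, and
Lemma~\ref{lem:space} gives a constant lower bound. So assume also $\pi J_\lambda\ge n_1$.

\medskip\noindent\textbf{Part 1: units and noise.}
Merge the groups into \emph{units} of $\max(1,\lfloor\lambda/d\rfloor)$ groups, the last unit being
possibly smaller. There are at most $4J_\lambda$ units, each with at most $p/J_\lambda$ series. Split
each unit into $\bar d=\lceil d_\lambda\rceil$ \emph{bundles} of at most $\lambda$ series. Within
each group, give the series labels $a(i)\in\{1,\dots,r\}$ cyclically.

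Each bundle receives an $r\times r$ matrix $L$ and an independent uniform sign. Its series have
loadings $b_i=\pm Le_{a(i)}$. Series with the same bundle and label share one standard normal white
noise, and these noises are otherwise independent. Then (C2) holds. The data of a bundle are a fixed
function of
\begin{equation}\label{eq:bundle}
\pm y+N(0,I_{nr}),\qquad y=\alpha\,\mathrm{vec}(FL),
\end{equation}
so it suffices to bound divergences between the laws of these vectors.

\medskip\noindent\textbf{Part 2: two priors.}
Let $F^\circ$ be the path in Lemma~\ref{lem:space}. Let $R$, $\mu_{S,q}$ and $\nu_{S,q}$ be as in
Lemma~\ref{lem:match}, for a small angle $\theta$. We omit $S$ when $S=\{1,\dots,r\}$. Under
hypothesis 0 the path is $F^\circ$, and under hypothesis 1 it is $F^\circ R$. Both satisfy (C1), and
$\cL(F^\circ,F^\circ R)\ge c\theta$.

Units are independent. With probability $1-\pi/2$ a unit has $L=0$ in all its bundles. Otherwise it
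is generated as follows, where ``$\nu$ or $\mu$'' means $\nu$ under hypothesis 0 and $\mu$ under
hypothesis 1.

\begin{itemize}
\item \emph{Theorem~\ref{thm:one}.} Draw $w$ from $\nu_q$ or $\mu_q$. All bundles have
$L=(w,\dots,w)$.
\item \emph{Theorem~\ref{thm:two}, $q_1=1$.} Under both hypotheses, draw $w$ from $\mu_{q_2}$ and an
independent uniform permutation matrix $\Pi$. All bundles have $L=\mathrm{diag}(w)\Pi$.
\item \emph{Theorem~\ref{thm:two}, $q_1\ge2$.} Choose one of two types with equal probability.

Type A: draw $w$ from $\nu_{q_2}$ or $\mu_{q_2}$, and put $\bar w=w_1e_1+w_2e_2$. All bundles have
$L=(\bar w,\bar w,w_3e_3,\dots,w_re_r)$.

Type B: draw $S$ uniformly from the family consisting of the $(q_1+1)$-sets that contain $\{1,2\}$
and the $q_1$-sets that avoid $\{1,2\}$. Each bundle independently draws $w$ from $\nu_{S,q_1}$ or
$\mu_{S,q_1}$ and has $L=(w,\dots,w)$.
\end{itemize}

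The sparsity requirements hold surely. In particular, rows of type A have at most $2\le q_1$ nonzero
entries, and groups of type B load on at most $q_1+1\le q_2$ factors.

\medskip\noindent\textbf{Part 3: the priors concentrate on the class.}
Consider $m^{-1}$ times a sum, over the series of active units, of bounded quantities determined by
the unit. Units contribute independent terms. Each term is at most $C/(\pi J_\lambda)$ and is nonzero
with probability at most $\pi$, so the variance is at most $C/(\pi J_\lambda)\le C/n_1$. By
Chebyshev's inequality, any fixed number of such sums are as close to their means as we wish, with
probability at least $15/16$, if $n_1$ is large. This gives (C3), because the expected number of
series in active units is $m/2$ and $\E\Omega\succeq c(r)I$.

For the margin at the group level, let $q$ be the group sparsity and discard the units of type B,
whose contribution is nonnegative. Each remaining group satisfies $W_G\succeq c\,w_Gw_G^\top$, where
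$w_G$ is the vector $w$ of its unit, and $w_G=0$ in inactive units. This is immediate in
Theorem~\ref{thm:one}. In Theorem~\ref{thm:two}, $d\ge r$ gives $W_G\succeq LL^\top/(2r)$, and $w$ is
a sum of columns of $L$.

Take the homogeneous polynomials $\varphi$ of degree $q+1$, modulo those that vanish on all
$q$-sparse vectors. On this finite-dimensional space, $\int\varphi^2d\mu_q$ is positive definite. The
form $(d/m)\sum_G\varphi(w_G)^2$ is well defined there, and its mean is at least
$c\int\varphi^2d\mu_q$. By the previous concentration bound, the form itself is at least half of
this. Choose $\varphi(w)=\prod_{a=0}^q\ip w{u_a}$. For every $q$-set $S$, compactness of the unit
sphere of $\R^S$ gives $\int\varphi^2d\mu_q\ge c\prod_a\|(u_a)_S\|^2$. So Lemma~\ref{lem:geom}(b)
yields (C4).

For the margin at the individual level, apply the same argument to $m^{-1}\sum_i\varphi(b_i)^2$ with
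$q=q_1$. Up to sign, the law of a row in an active unit dominates a multiple of $\mu_{q_1}$. For
$q_1\ge2$ this holds because every $q_1$-set lies in one of the sets $S$ of type B. Thus each prior
gives the class probability at least $15/16$.

\medskip\noindent\textbf{Part 4: divergences.}
Let $\Lambda^0,\Lambda^1$ be the likelihood ratios of an active unit with respect to pure noise.
Their norms are taken in $L^2$ of the pure noise law.

In Theorem~\ref{thm:one} and in type A, $L$ is linear in $w$ and $RL(w)=L(Rw)$. By
Lemma~\ref{lem:match}, the moments of $y$ agree under the two hypotheses up to order $2q$, with
$q=q_2$ for type A. Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:unit}
\|\Lambda^0-\Lambda^1\|^2\le C\theta^2(d_\lambda s^2)^{q+1}.
\end{equation}
For $q_1=1$, the entries of $L$ are centered and uncorrelated with equal variances. Hence $L$ and
$RL$ have the same second moments, and \eqref{eq:unit} holds with $q=1$.

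For type B, condition on $S$ and let $1+g_0$, $1+g_1$ be the likelihood ratios of one bundle.
Lemma~\ref{lem:comp} with $N=1$ gives $\|g_0-g_1\|^2\le C\theta^2s^{2q_1+2}$, and \eqref{eq:cosh}
gives $\|g_0\|^2,\|g_1\|^2\le Cs^2$. The bundles are independent, and $g_0,g_1$ are orthogonal to the
constants. Therefore
\begin{equation}\label{eq:typeB}
\|\Lambda^0-\Lambda^1\|^2=\sum_{j\ge1}\binom{\bar d}{j}\|g_0^{\otimes j}-g_1^{\otimes j}\|^2
\le\sum_{j\ge1}\frac{\bar d^{\,j}}{j!}\,j^2(Cs^2)^{j-1}\|g_0-g_1\|^2\le C\bar d\,\|g_0-g_1\|^2 .
\end{equation}
This is at most $C\theta^2d_\lambda s^{2q_1+2}$. By convexity, we may average these bounds over $S$
and over the type.

An unconditioned unit has likelihood ratio $1-\pi/2+\pi\Lambda/2\ge1/2$. Its $\chi^2$ divergence is
therefore at most $\pi^2\|\Lambda^0-\Lambda^1\|^2/2$. Summing over units, and using
$\pi^2J_\lambda d_\lambda=m^2/(\lambda p)$, the Kullback--Leibler divergence between the hypotheses is
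at most
\[
C\theta^2\,\frac{m^2s^2}{\lambda p}\,\iota,\qquad
\iota=\begin{cases}(d_\lambda s^2)^q&\text{in Theorem~\ref{thm:one}},\\
d_\lambda s^2&\text{in Theorem~\ref{thm:two} with }q_1=1,\\
s^{2q_1}+(d_\lambda s^2)^{q_2}&\text{in Theorem~\ref{thm:two} with }q_1\ge2.\end{cases}
\]
Take $\theta^2=c\min\{1,\lambda p/(m^2s^2\iota)\}$. By Pinsker's inequality the total variation
distance is at most $1/8$. Under one of the two priors, any estimator then has loss at least
$c\theta$ with probability at least $7/16$. Removing the prior mass outside the class leaves more than
$1/4$. This gives the last term of \eqref{eq:rate}.

Finally, keep the prior of hypothesis 1 on $B$, and compare $F^\circ$ with the paths $F_\omega$ of
Lemma~\ref{lem:space}. Lemma~\ref{lem:comp} with $\kappa=1$ and $h=0$, together with
\eqref{eq:typeB}, bounds the divergence by $C\theta^2m^2s^2/(\lambda p)$. Fano's inequality, used as
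in Lemma~\ref{lem:space}, gives the lower bound $\theta^2=c\min\{1,\lambda np/(m^2s^2)\}$ for both
squared losses. Since $s\le1$, this is of order $\min(1,\rho_0^2)$. The larger of the two lower
bounds has the required order. \qed

\subsection{Necessity in Theorem 3}

Relabel the factors so that $d=d_1$, and form units and bundles from $\cG_1$ as above. Let $\mu$ be
the law of $(w,w')$ that equals $(0,0)$ with probability $1/2$ and is otherwise uniform on
$\{1/2\le|w|\le1,\ |w'|\le1/4\}$. Let $\nu=(1+h)\mu$ be any law with $\sup|h|$ small.

For $k\ge2$, let column $k$ of $B$ be constant on each group of $\cG_k$. Its values are independent,
zero with probability $1/2$, and otherwise uniform on $\{1/2\le|x|\le1\}$. Each unit independently
draws $(w,w')$ from $\nu$ or $\mu$ and sets
\[
b_{i1}=w+w'b_{i2}.
\]
At the end, each bundle is multiplied by an independent uniform sign. Nonzero entries are at least
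$1/4$ in absolute value.

\medskip\noindent\textbf{Part 1: membership in the class.}
The signs do not affect the conditions, so we ignore them here. Under $\mu$, the support $S$ of a row
$b$ is a uniform random subset of $\{1,\dots,r\}$. Given $S$, the vector $b_S$ has a bounded density
on a bounded set. If $v$ has $j$ entries of absolute value at least $x$, it follows that
\begin{equation}\label{eq:slab}
P(|\ip bv|\le\eta)\le2^{-j}+C\eta/x .
\end{equation}
Under $\nu$, probabilities for one row change by at most $\sup|h|$.

Color the series greedily with $\chi\le r\max(\lambda,d_1,\dots,d_r)$ colors, so that series of one
color share no unit or group. Rows of one color are independent and identically distributed. The sets
$\{b:|\ip bv|\le\eta\}$ form a Vapnik--Chervonenkis class. Summing the uniform law of large numbers
over the colors, the expected largest difference between their frequencies and their probabilities is
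at most $C\sqrt{\chi/p}$. The same bound holds for $\E\|\Omega-\E\Omega\|$, and
$\E\Omega\succeq c(r)I$. Suppose that $\chi/p$ and $\sup|h|$ are small. Then, with probability at
least $15/16$, (C3) holds and all these frequencies are within a small constant $\tau$ of their
probabilities under $\mu$.

Let $V\in\cV$ have $\Delta(V)>0$, and put $\eta=\tau\Delta(V)$. Every column of $V$ has an entry of
size at least $c$, and one column has two entries of size at least $\Delta(V)$. By \eqref{eq:slab},
\[
\sum_k\frac1p\#\{i:|\ip{b_i}{v_k}|>\eta\}\ge\frac r2+\frac14-C\tau .
\]
If more than a fraction $\tau$ of a group $G$ is counted for $v_k$, then
$v_k^\top W_Gv_k>\tau\eta^2$. Hence $N_{\tau^{3/2}\Delta(V)}(V)\ge r/2+1/4-C\tau$. On the other hand
$N_0(I)\le r/2+r\tau$, since on each group of $\cG_k$ column $k$ is either zero or nowhere zero. For
small $\tau$ this proves (C5), both for the $\cG_k$ and for singletons. Running the construction with
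$\lambda=1$ shows that the class is nonempty if $J_0$ is large.

\medskip\noindent\textbf{Part 2: indistinguishability.}
If $\rho_0\not\to0$, Lemma~\ref{lem:space} excludes consistency. Otherwise, suppose that
$\rho_q(d)\not\to0$ for some $q$. Along a subsequence,
\[
J_\lambda d_\lambda s^2\ge n,\qquad J_\lambda(d_\lambda s^2)^{q+1}\le C .
\]
So $d_\lambda s^2\to0$ and $J_\lambda\to\infty$. In particular $\lambda/p\to0$, and Part 1 applies.

Give each bundle independent vectors $\zeta_t\sim N(0,I_r)$, and set
$\ve_{it}=r^{-1/2}(1,b_{i2},\dots,b_{ir})\zeta_t$, using the loadings before the sign change. Then
(C2) holds. Given these columns $2,\dots,r$, the data of a bundle are a function of
$\pm y+N(0,I_{nr})$, where
\[
y=\alpha\sqrt r\,\big(wf^{(1)},\ w'f^{(1)}+f^{(2)},\ f^{(3)},\dots,f^{(r)}\big).
\]
Replacing $f^{(2)}$ by $f^{(2)}+\theta f^{(1)}$ has the same effect on $y$ as replacing $w'$ by
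$w'+\theta$. Under hypothesis 1, use $\mu$ and this modification of $F^\circ$. Under hypothesis 0,
use $F^\circ$ and the law $\nu$ of Lemma~\ref{lem:match}(b) for degree $4q+2$.

Lemma~\ref{lem:comp} with $\kappa=2q+2$ bounds the total variation distance for one unit by
$C\theta(d_\lambda s^2)^{q+1}$. For all units together it is at most $C\theta$. Take $\theta$ to be a
small constant. The two paths satisfy (C1) and are at distance at least $c\theta$, so no estimator is
uniformly consistent. \qed

\subsection{Proof of Corollary 1}

Put $x=ds^2$. Then $\rho_0^2\asymp n/(ps)+n/(Jx)$ and $\rho_q^2(d)\asymp\rho_0^2+1/(Jx^{q+1})$. If
$\rho_0\to0$ and $J^q=O(n^{q+1})$, then $Jx^{q+1}=(Jx/n)^{q+1}n^{q+1}/J^q\to\infty$. If
$J^q/n^{q+1}\to\infty$, take $x=J^{-1/(q+1)}$. Then $s\le1$ and $\rho_0\to0$, while $\rho_q(d)\ge1$.
\qed

\section{Lemmas}\label{app:lem}

\begin{lemma}\label{lem:geom}
Let $V\in\cV$ and assume (C3).
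\begin{enumerate}
\item[(a)] The columns of $V$ can be ordered so that $\min_k|V_{kk}|\ge c$ and
$\max_{k\ne l}|V_{kl}|\asymp\Delta(V)$.
\item[(b)] Suppose that
$(d/m)\sum_G\prod_{a=0}^qu_a^\top W_Gu_a\ge c\prod_{a=0}^q\|(u_a)_S\|^2$ for all $q$-sets $S$ and all
$u_0,\dots,u_q$. Then $\Psi_{\cG,q}(V)\ge c'\Delta(V)^2$.
\item[(c)] If every $W_G$ is diagonal and (C4) holds for some $(\cG,q)$, then
$\Psi^\circ(V)\ge c\Delta(V)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entries of $V$ are bounded and $|\det V|\ge c$. So one term in the expansion of the
determinant has all its entries bounded away from zero. Place them on the diagonal. An off-diagonal
entry $x$ satisfies $\min(|x|,c)\le\Delta(V)$, and so $|x|\le C\Delta(V)$. The reverse bound is clear.

(b) Order the columns as in (a). For $l\ne k$, choose a $q$-set $S$ that contains $l$ but not $k$.
The terms of \eqref{eq:psi} indexed by $S\cup\{k\}$ sum to at least
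$cV_{lk}^2\prod_{j\in S}V_{jj}^2$.

(c) For a vector indexed by the active groups, write $|x|^2=(d/m)\sum_Gx_G^2$. Put
$\Theta_G=\Omega^{-1}W_G$, which is diagonal, and $\vartheta_k=(\Theta_{G,kk})_G$. For $k\ne l$,
apply (C4) to $I+e_le_k^\top$, which lies in $\cV$ and has $\Delta=1$. A group contributes to
\eqref{eq:psi} only if $W_{G,kk}=0$, and then it contributes at most $CW_{G,ll}$. By the
Cauchy--Schwarz inequality, $|\vartheta_k-\vartheta_l|\ge c$.

Split $V^\top W_GV=D_G+O_G$ and $V^\top\Omega V=\bar D+\bar O$ into diagonal and off-diagonal parts.
Put $\psi^2=\Psi^\circ(V)=(d/m)\sum_G\|O_G\|_F^2$, so that $\|\bar O\|_F\le\psi$. Let
$\Theta_G'=\bar D^{-1}D_G$ and $\vartheta_l'=(\Theta'_{G,ll})_G$. Both $\bar D$ and $\bar D+\bar O$
have bounded inverses, and $V^{-1}\Theta_GV=(\bar D+\bar O)^{-1}(D_G+O_G)$. Hence
\[
\|\Theta_GV-V\Theta_G'\|\le C(\|O_G\|_F+\psi).
\]
The $(k,l)$ entries give $|V_{kl}|\,|\vartheta_k-\vartheta_l'|\le C\psi$. The $\vartheta_k$ are
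separated, so for each $l$ we have $|\vartheta_k-\vartheta_l'|\ge c$ for all but at most one $k$.
Thus $\Delta(V)\le C\psi$.
\end{proof}

In the next two lemmas we assume (C1)--(C3) and $M\ge8\kappa+4$. The latter is automatic when
$\kappa\le r$. Constants may depend on $\kappa$ and $\beta$, the sample size $n$ is large, and
$\rho_0$ is below a small constant.

\begin{lemma}\label{lem:proxy}
We have $\smin(F)\ge c\sqrt n$. With probability at least $1-\beta$, the matrix $D=\alpha Z^\top B$
is invertible and $z_t=D(f_t+\eta_t)$ for all $t$, where $n^{-1}\sum_t\|\eta_t\|^2\le C\rho_0^2$.
\end{lemma}

\begin{proof}
For a unit vector $u$, (C1) and the Cauchy--Schwarz inequality give
\[
K^{-1}\le\Big\|\frac1\ell\sum_{t\in I_j}f_{t+1}f_t^\top u\Big\|
\le C\Big\{\frac1\ell\sum_{t\in I_j}(f_t^\top u)^2\Big\}^{1/2}.
\]
So the restriction $F_j$ of $F$ to $\cT_j$ has all its singular values of order $\sqrt n$. The same
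argument on all odd times applies to $F$, with constants depending only on $K$.

Let $E$ have columns $\ve_t$, $t\in\cT_0$, and let $\mathcal H$ denote deletion of the diagonal. With
probability at least $1-Ce^{-n}$,
\begin{equation}\label{eq:noise}
\|\mathcal H(E^\top E)\|\le C(\sqrt{\lambda pn}+\lambda n),\quad
\max_t\|\ve_t\|^2\le C(p+\lambda n),\quad \|B^\top E\|\le C\sqrt{\lambda mn}.
\end{equation}
For the first bound, fix a unit vector $u$. Then $u^\top\mathcal H(E^\top E)u$ is four times the
average, over subsets $S$ of $\cT_0$, of $\ip\xi{\xi'}$, where $\xi=\sum_{t\in S}u_t\ve_t$ and
$\xi'=\sum_{t\notin S}u_t\ve_t$. These vectors are independent and sub-Gaussian, with matrices
$\Sigma,\Sigma'$ of trace at most $p$ and norm at most $\lambda$. Replacing them in turn by normal
vectors gives
\[
\E e^{x\ip\xi{\xi'}}\le\det(I-x^2\Sigma\Sigma')^{-1/2}\le e^{x^2\lambda p},\qquad|x|\le1/(2\lambda).
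\]
Jensen's inequality, the Chernoff bound and a $1/4$-net of size at most $9^n$ give the first bound.
The second follows from
$\E e^{\|\ve_t\|^2/(4\lambda)}\le\det\{I-\Sigma_t/(2\lambda)\}^{-1/2}\le e^{p/(2\lambda)}$. The third
follows by nets, since for unit vectors $u,v$ the variable $v^\top B^\top Eu$ is sub-Gaussian with
variance parameter $\lambda K^2m$.

By \eqref{eq:rate}, $\lambda n\le\rho_0^2ms$ and $\sqrt{\lambda pn}\le\rho_0ms$. The matrix
$\alpha^2F_0B^\top BF_0^\top$ has $r$ nonzero eigenvalues, all of order $ms$. Its diagonal entries
are at most $Cms/\sqrt n$, because $\|f_t\|^2\le K^2\sqrt n$. By \eqref{eq:noise}, it differs from
$\mathcal H(X_0^\top X_0)$ by at most $C(\rho_0+n^{-1/2})ms$ in norm. The Davis--Kahan theorem gives
$\smin(F_0^\top\hat\Phi)\ge c\sqrt n$. Consequently
\[
\smin(B^\top Z)\ge cm\sqrt s-C\sqrt{\lambda mn}\ge c'm\sqrt s,\qquad
\|Z\|^2\le\|X_0\|^2\le C(ms+p).
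\]
For $t\notin\cT_0$ we have $\eta_t=D^{-1}Z^\top\ve_t$. Conditionally on $X_0$,
\[
\E\|\eta_t\|^2\le C\,\frac{\lambda(ms+p)}{\alpha^2m^2s}\le C\rho_0^2 ,
\]
and Markov's inequality proves the claim for these times. In the same way, $z_t'=D'(f_t+\eta_t')$
outside $\cT_1$, with the same bound. Since $\smin(F_2)\ge c\sqrt n$, the regression matrix in Step 2
equals $D\{I+O(\rho_0)\}D'^{-1}$. This proves the claim on $\cT_0$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $H=\alpha D^{-1}$ and suppose that $\rho_{\kappa-1}(d)\le1$. With probability at least $1-\beta$,
\[
\hat T_\kappa(u_1,\dots,u_{2\kappa})=T_\kappa^*(Hu_1,\dots,Hu_{2\kappa}),
\]
where all coefficients of the multilinear form $T^*_\kappa-T_\kappa$ are bounded by
$C\rho_{\kappa-1}(d)$. The same bound holds for the lower orders.
\end{lemma}

\begin{proof}
Put $g_t=f_t+\eta_t$ and
\[
\Gamma_j=\frac1\ell\sum_{t\in I_j}f_{t+1}g_t^\top,\qquad
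\tilde\Gamma_j=\frac1\ell\sum_{t\in I_j}g_{t+1}g_t^\top,\qquad
\Xi_j=\frac1{\alpha\ell}\sum_{t\in I_j}\ve_{t+1}g_t^\top\Gamma_j^{-1}.
\]
Substitution in Step 3 gives $Y_j=(B+\Xi_j)\Gamma_j\tilde\Gamma_j^{-1}H$. By (C1) and
Lemma~\ref{lem:proxy}, $\Gamma_j\tilde\Gamma_j^{-1}=I+O(\rho_0)$. As $T_\kappa$ has bounded
coefficients, it suffices to treat the form obtained by putting $B+\Xi_j$ in place of $Y_j$.

Condition on the noise in $\cT_0$ and at all odd times. This fixes $g_t$ for $t\in I_j$. Restrict to
the event that $\smin(\Gamma_j)\ge1/(2K)$ and $\sum_{t\in I_j}\|g_t\|^2\le C\ell$ for all $j$. It is
determined by the conditioning and contains the event of Lemma~\ref{lem:proxy}. The $\Xi_j$ are now
independent and centered. Each of their columns has a covariance matrix with diagonal at most $v$ and
norm at most $\lambda v$, where $v=C/s$.

A coefficient of the form is
\[
\hat\tau=\frac dm\sum_G\prod_{a=1}^\kappa\omega_{G,a},\qquad
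\omega_{G,a}=\frac1d\ip{\beta_a+\xi_a}{\beta_a'+\xi_a'}_G ,
\]
where $\beta_a,\beta_a'$ are columns of $B$ and $\xi_a,\xi_a'$ are the corresponding columns of
$\Xi_{2a-1},\Xi_{2a}$. By independence, $\hat\tau$ is unbiased for the coefficient of $T_\kappa$.

The parts of $\omega_{G,a}$ of degree $0$, $1$ and $2$ in the noise are uncorrelated. So the second
moment matrix of $(\omega_{G,a})_G$ is a sum $P_a^0+P_a^1+P_a^2$ of positive semidefinite matrices.
The first two are supported on the active groups. We use Schur's inequality
$\|P\circ P'\|\le\|P\|\max_iP'_{ii}$ for the entrywise product of positive semidefinite matrices. The
vector $\xi_a\circ\xi_a'$ has covariance $\mathrm{Cov}(\xi_a)\circ\mathrm{Cov}(\xi'_a)$, with
diagonal at most $v^2$ and norm at most $\lambda v^2$. Averaging over groups has squared operator norm
$1/d$ and does not increase the largest variance. Hence
\[
\|P_a^1\|\le\frac{C\lambda v}d,\quad\|P_a^2\|\le\frac{\lambda v^2}d,\qquad
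(P_a^0)_{GG}\le C,\quad(P_a^1)_{GG}\le\frac{Cv}{d_\lambda},\quad(P_a^2)_{GG}\le\frac{v^2}{d_\lambda}.
\]
By independence over $a$,
\[
\mathrm{Var}(\hat\tau)=\frac{d^2}{m^2}\sum_{(i_1,\dots,i_\kappa)\ne0}
\mathbf 1^\top\big(P_1^{i_1}\circ\cdots\circ P_\kappa^{i_\kappa}\big)\mathbf 1 .
\]
In each term, use the norm bound for one factor with $i_a\ne0$ and the diagonal bounds for the others.
The term with all $i_a=2$ involves $p/d$ groups, and every other term involves at most $m/d$. Since
$v/d_\lambda\le1+v^2/d_\lambda$,
\[
\mathrm{Var}(\hat\tau)\le\frac{\lambda pv^2}{m^2}\Big(\frac{v^2}{d_\lambda}\Big)^{\kappa-1}
+C\,\frac{\lambda(v+v^2)}m\Big(1+\frac{v^2}{d_\lambda}\Big)^{\kappa-1}.
\]
Considering $v\le1$ and $v>1$ separately, this is at most $C\rho_{\kappa-1}^2(d)$. Chebyshev's
inequality completes the proof. For the lower orders, note that $\rho_j(d)\le C\rho_{\kappa-1}(d)$
when $j\le\kappa-1$.
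\end{proof}

For $S\subset\{1,\dots,r\}$ with $|S|\ge q$, let $\mu_{S,q}$ be the following law on $\R^r$. The
support of $w$ is a uniform $q$-subset of $S$, and the nonzero entries are independent and uniform on
$\{1/2\le|x|\le1\}$. Let $R$ be the rotation by the angle $\theta$ in the plane of the first two
coordinates.

\begin{lemma}\label{lem:match}
Let $\theta>0$ be small.
\begin{enumerate}
\item[(a)] Suppose that $S$ contains or avoids $\{1,2\}$. There is a law $\nu_{S,q}=(1+h)\mu_{S,q}$,
with $|h|\le C\theta$, whose moments up to order $2q$ equal those of $Rw$ for $w\sim\mu_{S,q}$.
\item[(b)] Let $\mu$ be a compactly supported law on $\R^2$ that dominates a positive multiple of
Lebesgue measure on some open set. For any fixed degree there is a law $\nu=(1+h)\mu$, with
$|h|\le C\theta$, whose moments up to that degree equal those of $(w,w'+\theta)$ for
$(w,w')\sim\mu$.
\end{enumerate}
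\end{lemma}

\begin{proof}
(a) If $S$ avoids $\{1,2\}$, take $h=0$. Otherwise work in $\R^S$ and write $\mu=\mu_{S,q}$. The
polynomials that vanish $\mu$-almost everywhere are spanned by the monomials $w^\gamma$ that involve
at least $q+1$ variables. We claim that $\E(Rw)^\gamma=0$ for each such monomial of degree at most
$2q$.

By sign symmetry, we may assume that $\gamma_k$ is even for $k\ge3$ and that $\gamma_1+\gamma_2$ is
even. If $\gamma_1\gamma_2=0$, all exponents are even and the degree is at least $2q+2$, which is
excluded. So both are positive. The other variables contribute at least $2q-2$ to the degree, which
forces $\gamma_1=\gamma_2=1$. Now $(Rw)_1(Rw)_2$ is a linear combination of $w_1w_2$ and
$w_1^2-w_2^2$. After multiplication by a function of the other coordinates, the first has mean zero by
sign symmetry and the second by exchangeability. This proves the claim.

Thus $\varphi\mapsto\E\{\varphi(Rw)-\varphi(w)\}$ is a well-defined linear functional on the image in
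$L^2(\mu)$ of the polynomials of degree at most $2q$. This space has finite dimension, so the
functional has norm at most $C\theta$. Its Riesz representer $h$ satisfies $|h|\le C\theta$ on the
support of $\mu$. Taking $\varphi=1$ gives $\int h\,d\mu=0$, so $(1+h)\mu$ is the required law.

(b) No nonzero polynomial vanishes $\mu$-almost everywhere, so the last paragraph applies directly.
\end{proof}

Let $\Lambda_y$ be the likelihood ratio, with respect to $y=0$, of $N$ independent vectors
$\pm y+N(0,I)$ with independent uniform signs. In $L^2$ of the law with $y=0$, a normal integral
gives
\begin{equation}\label{eq:cosh}
\ip{\Lambda_y}{\Lambda_{y'}}=\cosh^N\ip y{y'}=\sum_{j\ge0}a_j\ip y{y'}^{2j},\qquad
0\le a_j\le\frac{(N/2)^j}{j!}.
\end{equation}
The bound on $a_j$ holds because the Taylor coefficients of $\cosh x$ are at most those of
$e^{x^2/2}$.

\begin{lemma}\label{lem:comp}
Let $\mu$ and $\nu=(1+h)\mu$ be laws with $|h|\le C\theta$. Let $y_0,y_1$ be vector-valued functions
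with $\|y_0\|^2,\|y_1\|^2\le Cs$ and $\|y_0-y_1\|^2\le C\theta^2s$. Suppose that $Ns^2\le2$ and that
$\int y_0^{\otimes2j}d\nu=\int y_1^{\otimes2j}d\mu$ for all $j<\kappa$. Then
\[
\Big\|\int\Lambda_{y_0}d\nu-\int\Lambda_{y_1}d\mu\Big\|^2\le C'\theta^2(Ns^2)^\kappa .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cosh}, the left side equals
$\sum_{j\ge\kappa}a_j\|\int y_0^{\otimes2j}d\nu-\int y_1^{\otimes2j}d\mu\|^2$. The $j$-th tensor is
$\int hy_0^{\otimes2j}d\mu+\int(y_0^{\otimes2j}-y_1^{\otimes2j})d\mu$. By telescoping, its Euclidean
norm is at most $(1+2j)\theta(Cs)^j$. The sum is therefore at most
$\theta^2\sum_{j\ge\kappa}(1+2j)^2(CNs^2)^j/j!$.
\end{proof}

Define $F^\circ$ by $f^\circ_{2j-1}=f^\circ_{2j}=\sqrt r\,e_k$, where $k\equiv j$ modulo $r$. Its
columns are orthogonal and have norms of order $\sqrt n$. The averages in (C1) equal
$I+O(n^{-1/2})$. Hence every path with $\max_t\|f_t-f_t^\circ\|$ small satisfies (C1).

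\begin{lemma}\label{lem:space}
Fix any $B$ that satisfies (C3). Consider the models that satisfy (C1) and (C2) and whose loadings
are obtained from $B$ by changing the signs of rows. For either loss and any estimator, in one of these
models the squared loss is at least
\[
c\min\Big\{1,\ \frac{\lambda n}{m\min(s,s^2)}\Big\}
\]
with probability at least $1/2$.
\end{lemma}

\begin{proof}
Consider sign vectors $\omega$ with $\omega_{2j}=-\omega_{2j-1}$, setting $\omega_n=0$ if $n$ is odd.
By the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are $e^{cn}$ of them with pairwise
squared distances at least $cn$. Let $F_\omega$ be $F^\circ$ with $\theta\omega$ added to its first
column. Each $\omega$ is orthogonal to all columns of $F^\circ$. So for small $\theta$, the $F_\omega$
are $c\theta$-separated in both losses.

Split the nonzero rows of $B$ into at most $\lceil m/\lambda\rceil$ bundles of at most $\lambda$
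rows. Give each bundle a uniform sign and independent vectors $\zeta_t\sim N(0,I_r)$. Put
$\ve_{it}=b_i^\top\zeta_t/K$, and put $\ve_{it}=0$ on the zero rows. Then (C2) holds. The data of a
bundle are a function of $\pm y+N(0,I)$ with $y=\alpha K\,\mathrm{vec}(F)$.

For one bundle, the Kullback--Leibler divergence of $F_\omega$ from $F^\circ$ is at most
$C\theta^2s$, by convexity. If $s\le1$, it is at most $C\theta^2s^2$. To see this, bound it by the
$\chi^2$ divergence, use $\Lambda_y\ge e^{-\|y\|^2/2}$, and apply Lemma~\ref{lem:comp} with
$N=\kappa=1$. The total divergence is thus at most $C\theta^2\lceil m/\lambda\rceil\min(s,s^2)$.

When this is below a small multiple of $n$, Fano's inequality shows that no procedure identifies a
uniformly chosen $\omega$ with probability above $1/2$. For $\lambda\le m$, this permits the stated
value of $\theta^2$. For $\lambda>m$, it permits a constant $\theta$, because $s\le n$.
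\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models.
\emph{Econometrica}, 70.

Balanov, A., Bendory, T., and Edidin, D. (2026). Sample complexity of weak-signal latent-variable
models. arXiv:2610.24770.

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for
multi-reference alignment. \emph{Mathematical Statistics and Learning}, 2.

Bing, X., He, X., Jin, D., and Zhang, Y. (2025). Optimal vintage factor analysis with deflation
varimax. \emph{Annals of Statistics}.

Browne, M. W. (2001). An overview of analytic rotation in exploratory factor analysis.
\emph{Multivariate Behavioral Research}, 36.

Cai, C., Li, G., Chi, Y., Poor, H. V., and Chen, Y. (2021). Subspace estimation from unbalanced and
incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. \emph{Annals of Statistics}, 49.

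Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with
applications to high-dimensional statistics. \emph{Annals of Statistics}, 46.

Cui, C., Chen, Y., Ouyang, J., and Xu, G. (2026). Beyond vintage rotation: bias-free sparse
representation learning with oracle inference. arXiv:2602.22590.

Freyaldenhoven, S. (2020). Identification through sparsity in factor models: the $\ell_1$-rotation
criterion. Federal Reserve Bank of Philadelphia Working Paper 20-25.

Jung, A., Eldar, Y. C., and G\"ortz, N. (2016). On the minimax risk of dictionary learning.
\emph{IEEE Transactions on Information Theory}, 62.

Lam, C., Yao, Q., and Bathia, N. (2011). Estimation of latent factors for high-dimensional time
series. \emph{Biometrika}, 98.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression
function. \emph{Probability Theory and Related Fields}, 113.

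Liu, X. and Wang, X. (2025). Regularized estimation of loading matrix in factor models for
high-dimensional time series. arXiv:2506.11232.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary
sources. \emph{IEEE Transactions on Signal Processing}, 49.

Rohe, K. and Zeng, M. (2023). Vintage factor analysis with varimax performs statistical inference.
\emph{Journal of the Royal Statistical Society, Series B}, 85.

Thurstone, L. L. (1935). \emph{The Vectors of Mind}. University of Chicago Press.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture
models. \emph{Annals of Statistics}, 47.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA).
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 27.

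Wang, X. and Liu, X. (2025). Sparse-group factor analysis for high-dimensional time series.
arXiv:2510.05370.

Wang, Y., Yang, P., and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector
model with correlated observations. arXiv:2407.14778.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Annals of Statistics}, 48.

\endgroup
\end{document}
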